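\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathcal U}
\newcommand{\Nash}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{prob}{Problem}
\newtheorem*{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Distance to a variety with relative error]{Sum of squares programs for the distance\\ to a variety, with relative error}
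\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sum of squares (SOS) lower bounds for the distance from a point to a real variety, when the program is fixed in advance and the point is arbitrary.
We prove that every closed semialgebraic set, however singular, admits for each $\eps>0$ one sampling program that computes the squared distance from every point within a factor $1-\eps$.
Second-order cone constraints suffice, whereas for $\eps=0$ no semidefinite program need exist.
The main tool is an SOS mean value theorem for Lipschitz semialgebraic functions.
The question comes from the relaxation of Cifuentes and Parrilo for the nearest tensor of rank~$k$.
We show that it is exact for matrices when $k\le 2$, and that for $k\ge 3$ it has no approximation ratio in any degree.
A different multiplier makes it exact for all matrices, and gives an SOS proof of the Eckart--Young theorem in the optimal degree~$2k$.
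\end{abstract}

\maketitle

\section{Introduction}

Let $V\subseteq\R^n$ be the set of real points of an algebraic variety or, more generally, a closed semialgebraic set. We always assume $V\ne\emptyset$.
Given $y\in\R^n$, we want certified lower bounds for
\begin{align}\label{eq:dist}
  \delta(y)^2:=\min_{x\in V}\|x-y\|^2 .
\end{align}
Typically $V$ is a fixed model and $y$ is a data point that changes from one instance to the next.

Cifuentes and Parrilo \cite{CP} showed how to set up sum of squares (SOS) programs on a variety from sample points alone.
One of their applications is~\eqref{eq:dist} for tensors of border rank at most~$k$.
They maximize $\gamma$ subject to
\begin{align}\label{eq:CP}
  \|X\|^{2d-2}\bigl(\|X-T\|^2-\gamma\bigr)\ \text{ is SOS of degree $2d$ on the variety},
\end{align}
with $d=\lfloor k/2\rfloor+1$, and in their examples the bound is exact \cite[\S7.4]{CP}.
It is natural to ask how far it can be from $\delta(T)^2$, and whether another choice of functions to be squared would do better.

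\begin{prob}
Given $V$ and $0<\alpha\le 1$, find a single SOS program whose bound is at least $\alpha\,\delta(y)^2$ for every $y\in\R^n$, or show that there is none.
\end{prob}

For bounded $V$ and $y$, a small \emph{additive} error can be obtained by raising the degree.
But such a guarantee says nothing once $y$ is close enough to $V$.
A \emph{relative} guarantee must hold at every scale, including near singular points, where the problem does not become easier as we zoom in.

\subsubsection*{Relaxations and ratios}
A sampling program uses the functions to be squared only through their values, so they need not be polynomials.

\begin{defn}\label{defn:relaxation}
A \emph{relaxation} is a finite family $\U$ of finite dimensional spaces of real functions on $V$ (or on a dense subset of $V$).
Let $\Sigma(\U)$ be the cone of sums of squares $\sum_j f_j^2$, where each $f_j$ lies in one of these spaces, and let
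\[
  \gamma(y):=\sup\{\gamma:\ \|x-y\|^2-\gamma\in\Sigma(\U)\}\ \le\ \delta(y)^2 .
\]
The relaxation has \emph{ratio} $\alpha$ if $\gamma(y)\ge\alpha\,\delta(y)^2$ for all $y\in\R^n$, and it is \emph{exact} if it has ratio~$1$.
It is \emph{second-order} if its spaces have dimension at most two and consist of semialgebraic functions defined on all of $V$.
\end{defn}

The number $\gamma(y)$ is the value of a sampling semidefinite program (SDP) whose constraint matrices do not depend on~$y$; see~\eqref{eq:SDP}.
For a second-order relaxation this is a second-order cone program.

\subsubsection*{Contributions}
Our results are as follows.
\begin{itemize}
\item Every closed semialgebraic set has a second-order relaxation of ratio $1-\eps$, for every $\eps>0$ (Theorem~\ref{thm:main}).
No smoothness, compactness or genericity is assumed.
In particular, this covers tensors of any format and rank.
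The error cannot be removed, since rank one tensors of format $4\times4\times4\times4$ have no exact relaxation (Proposition~\ref{prop:noexact}).
\item We prove a mean value theorem with SOS certificates.
Any Lipschitz semialgebraic function is, on finitely many pieces, a linear function plus a function whose Lipschitz constant is certifiably at most $\eps$ (Theorem~\ref{thm:meanvalue}).
\item The relaxation~\eqref{eq:CP} is exact for matrices if $k\le2$.
If $k\ge3$, and two sides of the tensor exceed $k$, it has no positive ratio for any $d$ (Corollary~\ref{cor:CP}).
For matrices, multiplying instead by the sum of the squared $(k-1)$-minors gives an exact relaxation of degree $2k$, and no multiplier achieves a positive ratio in lower degree (Theorems~\ref{thm:lower} and~\ref{thm:EY}).
\end{itemize}
Theorem~\ref{thm:main} is an existence result. We obtain no bound on the size of the program, and its functions are only piecewise algebraic.

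\subsection*{Related work}

Existing guarantees for SOS relaxations of~\eqref{eq:dist} are of three kinds.
First, on compact sets the SOS hierarchy converges with additive error \cite{Lasserre}.
Second, there are local exactness results.
Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} proved that the first relaxation of a variety defined by quadrics is exact for $y$ near a regular point, and the regions of exactness of higher relaxations are studied in \cite{CRSW}.
These neighborhoods may shrink as one approaches the singular locus.
Third, there are exact representations of special sets, such as convex hulls of curves \cite{Scurves}.
Scheiderer \cite{Sshadows} proved that exact semidefinite representations do not exist in general.
We know of no earlier guarantee with relative error, even with a ratio depending on $V$, that holds for all varieties and all~$y$.

Our proof uses Scheiderer's method of tensor evaluation \cite{Splane}.
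Lemma~\ref{lem:positive} is taken from \cite{Splane,Ssmooth}, and our treatment of Nash germs follows \cite{Ssmooth}, where he proves that Nash-smooth convex bodies of positive curvature are second-order cone representable.
The new difficulty here is that our functions are merely Lipschitz.
We handle it with Lipschitz cells \cite{Kurdyka,Pawlucki} and with a valuation theoretic argument in the spirit of the preparation theorems of \cite{Parusinski,NV}.
The use of squares of arbitrary, or semialgebraic, functions to describe semidefinite lifts goes back to \cite{GPT,Fawzi}.

For low rank matrices, convex relaxations with auxiliary kernel or projection variables appear in \cite{Cifuentes,BCP}.
Our certificate involves only the entries of the matrix.
Its case $k=1$ is essentially known \cite{RS}.
The limiting argument in Theorem~\ref{thm:lower} is related to those of Reznick \cite{Reznick} on uniform denominators and of Gouveia and Netzer \cite{GN} on singular points.

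\subsection*{Solution outline}
The relaxation of ratio $1-\eps$ is obtained in three steps.
\begin{enumerate}[(i)]
\item\label{it:rules} \textit{Increments:}
Develop rules for proving, by sums of squares, that a weighted increment of a function is bounded by the increment of its argument.
\item\label{it:mv} \textit{Mean values:}
Show that these rules reach every Lipschitz semialgebraic function.
\item\label{it:dual} \textit{Duality:}
Apply this to the walls of a cell decomposition of $V$. It follows that the mean of any dual solution is much closer to $V$ than its standard deviation.
\end{enumerate}
Section~\ref{s:prelim} collects the background.
Sections~\ref{s:rules}, \ref{s:mv} and~\ref{s:main} carry out steps~\ref{it:rules}, \ref{it:mv} and~\ref{it:dual}.
Section~\ref{s:examples} treats matrices and tensors, and can be read right after Section~\ref{s:sampling}.

\section{Preliminaries}\label{s:prelim}

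We refer to \cite{BCR} for real algebraic geometry and to \cite{EP} for valued fields.
Semialgebraic functions are not assumed to be continuous.

\subsection{Sampling programs}\label{s:sampling}

Let $\U$ be a relaxation, and let $u(x)$ be the concatenation of bases of its spaces.
Then $\Sigma(\U)$ consists of the functions $Q\bullet u(x)u(x)^T$, where $Q$ is positive semidefinite and block diagonal, with one block for each space.
The functions $1$, $x_i$, $\|x\|^2$ and $u_iu_j$ span a finite dimensional space.
Hence there are samples $x^{(1)},\dots,x^{(S)}\in V$ on which no nonzero element of this space vanishes identically; this is \emph{poisedness} in the sense of \cite{CP}.
For such samples, $\gamma(y)$ is the value of
\begin{equation}\label{eq:SDP}
\boxed{
\begin{aligned}
 &\max_{\gamma,\,Q} &&\gamma\\
 &\text{subject to} &&\|x^{(s)}-y\|^2-\gamma=Q\bullet u(x^{(s)})u(x^{(s)})^T,\qquad s=1,\dots,S,\\
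 & && Q \text{ positive semidefinite and block diagonal.}
\end{aligned}}
\end{equation}
The trace of $Q$ is at most a constant times $\sum_sQ\bullet u(x^{(s)})u(x^{(s)})^T$.
It follows that the cone $\Sigma(\U)$ is \emph{closed}, and that $\gamma(y)$ is attained when it is finite.

\subsection{Lipschitz cells}

Write $x=(\hat x,x_n)\in\R^{n-1}\times\R$.
We need the following form of the decomposition theorem of Kurdyka \cite{Kurdyka}.
That permutations suffice is due to Paw{\l}ucki \cite{Pawlucki}; see also \cite[Remark~2.2, Theorem~2.6]{KPV}.

\begin{thm}\label{thm:cells}
Every semialgebraic subset of $\R^n$, $n\ge1$, is a finite union of sets each of which, after a permutation of the coordinates, is a graph or an open band:
\[
 \{x:\hat x\in \hat V,\ x_n=\theta(\hat x)\}
 \qquad\text{or}\qquad
 \{x:\hat x\in \hat V,\ \theta_-(\hat x)<x_n<\theta_+(\hat x)\}.
\]
Here $\hat V$ is semialgebraic, the functions $\theta,\theta_\pm$ are semialgebraic and Lipschitz (or $\theta_\pm\equiv\pm\infty$), and $\theta_-<\theta_+$ on $\hat V$.
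For a set of dimension less than $n$ only graphs occur.
\end{thm}

We take these functions to be defined and Lipschitz on all of $\R^{n-1}$, using the extension $\hat x\mapsto\inf_{a\in\hat V}(\theta(a)+C\|\hat x-a\|)$.

\subsection{Real closed fields and Nash germs}

Let $K\supseteq\R$ be a real closed field.
Semialgebraic functions over $\R$ can be evaluated at points of $K^n$, and by the transfer principle they satisfy the same inequalities there.
Let $O\subseteq K$ be the ring of elements bounded by a real number, and let $\mm$ be its ideal of infinitesimals.
Then $O=\R\oplus\mm$ is a henselian valuation ring.
We denote its valuation by $v$ and the residue of $a\in O$ by $\bar a\in\R$.
We write $a\lesssim b$ if $a/b\in O$, and $a\ll b$ if $a/b\in\mm$.

A \emph{Nash germ} is a germ of an analytic semialgebraic function.
The Nash germs at a point of $\R^m$ form a Noetherian local ring.
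By the Artin--Mazur theorem, each Nash germ $\Phi(b)$ is the first component of a Nash solution $Y(b)$ of a polynomial system $P(b,Y)=0$ whose Jacobian $\partial P/\partial Y$ is square and invertible at the base point \cite[Ch.~8]{BCR}.

If $b\in O^m$ and $\Phi$ is a Nash germ at $\bar b$, then $\Phi(b)\in O$ is well defined.
For $X\subseteq O$, let $\Nash(X)$ be the set of all such values with $b\in X^m$, $m\ge0$.
It is a ring, it contains the inverse of each of its elements outside $\mm$, and $\Nash(\Nash(X))=\Nash(X)$.

\begin{lem}\label{lem:hensel}
Let $\R\subseteq L\subseteq K$ be a subfield such that $K$ is algebraic over $L$ and $v(L^*)$ is divisible.
Then $v(K^*)=v(L^*)$ and $O=\Nash(O\cap L)$.
\end{lem}
\begin{proof}
The group $v(K^*)/v(L^*)$ is torsion, which gives the first claim.
Both residue fields are $\R$.
In residue characteristic zero a henselian field has no proper algebraic extension with the same value group and residue field.
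So $K$ is the henselization of $L$, and $O$ is the henselization of the local ring $O\cap L$.
The local ring $\Nash(O\cap L)$ lies between $O\cap L$ and $O$.
It is henselian, because a simple root of a polynomial is a Nash function of the coefficients.
By the universal property of the henselization it equals $O$.
\end{proof}

\section{Comparing increments}\label{s:rules}

We work in the ring $K\otimes K$, the tensor product being over $\R$.
Its elements should be thought of as functions $\sum_i\phi_i(x)\psi_i(a)$ of two points, with separated variables.
This separation is what will later give finite dimensional spaces of functions of~$x$.

\subsection{Positivity}

For $f\in K$ put
\[
  f':=f\otimes1,\qquad f'':=1\otimes f,\qquad \Delta f:=f'-f''.
\]
Let $\mathcal P$ be the set of finite sums of products $a'b''$ with $a,b\ge0$.
Let $\mathcal C$ be the set of finite sums of squares $(a_1'b_1''+a_2'b_2'')^2$.
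We write $F\preceq G$ if $G-F\in\mathcal C$.
Nonnegative elements of $K$ are squares, so $\mathcal P\,\mathcal C\subseteq\mathcal C$.
Thus $\preceq$ is preserved under multiplication by elements of $\mathcal P$.
The subring $B:=O\otimes O$ has a residue homomorphism $B\to\R$, again denoted by a bar.

\begin{lem}[Scheiderer \cite{Splane,Ssmooth}]\label{lem:positive}\leavevmode
\begin{enumerate}[(a)]
\item If $\beta\in B$ and $\bar\beta>0$, then $\beta\in\mathcal P$.
\item If $H\in B^{m\times m}$ is symmetric and $\bar H$ is positive definite, then $\sum_{i,j}H_{ij}\,\Delta h_i\,\Delta h_j\in\mathcal C$ for all $h_1,\dots,h_m\in K$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write $\beta=\bar\beta+a'+b''+\sum_ia_i'b_i''$ with $a,b,a_i,b_i\in\mm$.
For a small real $r>0$, subtract $\sum_i(r+a_i)'(r+b_i)''\in\mathcal P$.
What remains has the form $(c+\tilde a)'+(c+\tilde b)''$, with real $c>0$ and $\tilde a,\tilde b\in\mm$.

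(b) Since $\Delta$ is $\R$-linear, we may assume that $\bar H$ is the identity.
With $c=1/m$, the sum equals
\[
 \sum_{i<j}\sum_{\pm}\frac{c\pm H_{ij}}2\,\bigl(\Delta(h_i\pm h_j)\bigr)^2+\sum_i\bigl(H_{ii}-(m-1)c\bigr)(\Delta h_i)^2 .
\]
All the coefficients are in $\mathcal P$ by~(a).
\end{proof}

\subsection{Five rules}

Fix a tuple $g\in K^n$.

\begin{defn}
For $0<c\in K$, consider the inequality
\[
  (c''\Delta f)^2\preceq C\sum_{i=1}^n(\Delta g_i)^2 .
\]
Let $\Lambda_c$ be the set of $f\in K$ that satisfy it for some real $C>0$.
Let $\Lambda_c^o$ be the set of those that satisfy it for every real $C>0$.
\end{defn}

Informally, $f\in\Lambda_c$ says that the slope of $f$ is certifiably $O(1/c)$, and $f\in\Lambda_c^o$ says that it is $o(1/c)$.

\begin{lem}\label{lem:rules}
Let $b,c>0$.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} $\Lambda_c$ and $\Lambda^o_c$ are real vector spaces containing $\R$.
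If $b\lesssim c$ then $\Lambda_c\subseteq\Lambda_b$, and if $b\ll c$ then $\Lambda_c\subseteq\Lambda^o_b$.
\item\label{R2} $\Nash(O\cap\Lambda_c)\subseteq\Lambda_c$. If $\nu\in\mm\cap\Lambda_c$ then $\nu^2\in\Lambda_c^o$.
\item\label{R3} If $f,h\in\Lambda_c$, $h>0$ and $f\lesssim h$, then $f/h\in\Lambda_{ch}$.
\item\label{R4} If $0<f\in\Lambda_c$ and $r=f^{1/N}$ for an integer $N\ge1$, then $r\in\Lambda_{cf/r}$.
\item\label{R5} If $0<z\in\Lambda_1$ and $\mu\in\mm\cap\Lambda_z^o$, then $z\mu\in\Lambda_1^o$.
\end{enumerate}
\end{lem}
\begin{proof}
For \ref{R1}, use $(\Delta(f+h))^2\preceq2(\Delta f)^2+2(\Delta h)^2$, and the fact that $(Cc^2-b^2)''\in\mathcal P$ when $b^2\le Cc^2$.

Next, suppose that $h_j\in\Lambda_c$ and
\begin{align}\label{eq:linear}
 e\,b''\Delta f=\sum_j\beta_j\,\Delta h_j,\qquad e,\beta_j\in B,\quad \bar e\ne0 .
\end{align}
By Lemma~\ref{lem:positive}, for every real $C>\sum_j\bar\beta_j^2$,
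\[
 \tfrac12\bar e^2\,(b''\Delta f)^2\preceq e^2(b''\Delta f)^2\preceq C\sum_j(\Delta h_j)^2 .
\]
Multiplying by $(c'')^2$ gives $f\in\Lambda_{bc}$, and even $f\in\Lambda^o_{bc}$ if all $\bar\beta_j$ vanish.

For \ref{R2}, let $h$ be a tuple in $O\cap\Lambda_c$, and let $P(h,Y)=0$ be an Artin--Mazur system for $Y_1=\Phi(h)$.
Then
\[
 0=P(h',Y')-P(h'',Y'')=M\,\Delta Y+M_1\,\Delta h
\]
for some matrices $M,M_1$ over $B$, where $\bar M$ is the invertible Jacobian.
Multiplying by the adjugate of $M$ gives~\eqref{eq:linear} with $f=Y_1$, $b=1$ and $e=\det M$.
The second claim follows from $\Delta(\nu^2)=(\nu'+\nu'')\Delta\nu$.

Rule \ref{R3} is the following instance of~\eqref{eq:linear}:
\begin{align}\label{eq:quotient}
  h''\Delta(f/h)=\Delta f-(f/h)'\Delta h .
\end{align}

For \ref{R4}, note that $\Delta f=\bigl((f/r)''+p\bigr)\Delta r$ with $p=\sum_{i=1}^{N-1}(r')^i(r'')^{N-1-i}\in\mathcal P$.
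Hence $((f/r)''\Delta r)^2\preceq(\Delta f)^2$.

For \ref{R5}, put $X=\Delta(z\mu)$ and $Y=\Delta z$, so that $z''\Delta\mu=X-\mu'Y$ by~\eqref{eq:quotient}.
For real $\eps>0$, the quadratic form $2(X-\mu'Y)^2+\eps Y^2-X^2$ has the positive definite residue $X^2+\eps Y^2$.
So $X^2\preceq2(z''\Delta\mu)^2+\eps(\Delta z)^2$ by Lemma~\ref{lem:positive}(b).
\end{proof}

\subsection{Monomials}

By a \emph{monomial} in positive elements $z_1,\dots,z_m$ we mean a product $\prod_iz_i^{q_i}$ with exponents $q_i\in\Q$ of any sign.

\begin{lem}\label{lem:monomial}
Let $0<z_1\le\dots\le z_m$ be elements of $\Lambda_1$.
Then every monomial $\mu$ in the $z_i$ that belongs to $O$ also belongs to $\Lambda_{z_1}$.
\end{lem}
\begin{proof}
We use induction on $m$.
If $q_1=0$, the claim follows from the induction hypothesis and \ref{R1}.
So let $q_1=\pm p/N$ with positive integers $p,N$.
By \ref{R2} it is enough to treat $\nu:=\mu^{1/p}\in O$.

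Let $m=1$. Then $r:=z_1^{1/N}\in\Lambda_{z_1/r}$ by \ref{R4}.
If $\nu=r$ we conclude by \ref{R1}, and if $\nu=1/r$ by \ref{R3}.

Let $m\ge2$. By \ref{R3} we have $z_1/z_2\in\Lambda_{z_2}$.
By \ref{R4},
\[
  r:=(z_1/z_2)^{1/N}\in O\cap\Lambda_c,\qquad\text{where } c:=z_1/r\in[z_1,z_2].
\]
Since $\nu\in O$, it has one of the forms $r\tau$, $\tau/r$, $r/\tau$, where $\tau\in O$ is a monomial in $z_2,\dots,z_m$.
By induction $\tau\in\Lambda_{z_2}\subseteq\Lambda_c$.
In the first case $\nu\in\Lambda_c\subseteq\Lambda_{z_1}$ by \ref{R2}.
In the second, $\nu\in\Lambda_{cr}=\Lambda_{z_1}$ by \ref{R3}.
In the third, $\nu\in\Lambda_{c\tau}$ by \ref{R3}, and $\Lambda_{c\tau}\subseteq\Lambda_{z_1}$ because $z_1/(c\tau)=\nu\in O$.
\end{proof}

\section{Certifying Lipschitz functions}\label{s:mv}

In this section we show that the rules above suffice for all Lipschitz semialgebraic functions.
We first prove this over $K$, and then return to $\R$ by compactness.

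\subsection{The inductive statement}

For $g\in K^n$, let $\Lip(g)$ be the set of values $F(g)$, where $F:\R^n\to\R$ is semialgebraic and Lipschitz.
Put
\[
  \D:=\R g_1+\dots+\R g_n+\Lambda_1^o\ \subseteq\ \Lambda_1 .
\]
Let $g_{-i}$ be the tuple $g$ without its $i$-th entry.
If the $g_i$ are algebraically independent over $\R$, we define the sets of \emph{offsets}
\[
  Z_i:=\{\,|g_i-\theta|:\ \theta\in\Lip(g_{-i})\,\},\qquad Z:=Z_1\cup\dots\cup Z_n .
\]
Offsets are positive, since $\theta$ is algebraic over $\R(g_{-i})$.
They measure the distance from $g$ to Lipschitz graphs.

\begin{prop}\label{prop:key}
Let $K\supseteq\R$ be real closed and let $g\in K^n$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item\label{A} $\Lip(g)\subseteq\D$.
\end{enumerate}
Suppose moreover that the $g_i$ are algebraically independent, and let $K_g$ be the real closure of $\R(g)$ in $K$.
\begin{enumerate}[label=\textup{(\Alph*)},start=2]
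\item\label{B} Every element of $K_g^*$ is a unit of $O$ times a monomial in finitely many offsets.
\item\label{C} If $n\ge1$, every element of $O\cap K_g$ lies in $\Lambda_z$ for some offset $z$.
\end{enumerate}
\end{prop}

The proof is by induction on $n$ and occupies the next three subsections.
The case $n=0$ is trivial.
Note that the sets $\Lambda_c$, $\Lambda_c^o$, $\D$ and $Z$ of a subtuple are contained in those of~$g$.

\subsection{Selecting the last variable}\label{s:select}

Suppose that the $g_i$ are algebraically dependent.
Then $g$ lies in the zero set of a nonzero real polynomial, so Theorem~\ref{thm:cells} gives $g_i\in\Lip(g_{-i})$ for some~$i$.
Hence $\Lip(g)=\Lip(g_{-i})$, and \ref{A} holds by induction.

From now on the $g_i$ are independent, and we may assume $K=K_g$.
By induction, $\Lip(g_{-i})\subseteq\D$ for each $i$, and so
\[
  Z\subseteq\D\subseteq\Lambda_1 .
\]
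One of the finitely many sets $Z_i$ contains, for each $z\in Z$, an element that is at most $z$.
We permute the variables so that it is $Z_n$.
Write $g=(\hat g,t)$, $K_0:=K_{\hat g}$ and $O_0:=O\cap K_0$.
We claim that
\begin{align}\label{eq:center}
  \text{for each }\eta\in K_0\text{ there is }\theta\in\Lip(\hat g)\text{ with } t-\theta\lesssim t-\eta .
\end{align}
Indeed, the tuple $(\hat g,\eta)$ is algebraically dependent.
So it is a zero of a Lipschitz semialgebraic function of the form $G(x)=x_i-\Theta(x_{-i})$.
Then $|G(g)|$ is an offset, and $G(g)=G(\hat g,t)-G(\hat g,\eta)\lesssim t-\eta$.
Any element of $Z_n$ that is at most $|G(g)|$ gives~\eqref{eq:center}.

Let $f=F(\hat g,t)\in\Lip(g)$.
For $\theta\in\Lip(\hat g)$, put
\begin{align}\label{eq:mu}
  z:=|t-\theta|,\qquad f_0:=F(\hat g,\theta)\in\Lip(\hat g),\qquad \mu:=(f-f_0)/z\in O .
\end{align}
To prove \ref{A}, \emph{it suffices to find $\theta$ such that $\mu\in\Lambda_z^o$}.
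For then
\[
 f=f_0+\bar\mu z+z(\mu-\bar\mu),
\]
where the first two terms lie in $\D$ by induction, and the third by \ref{R5}.

We distinguish two cases, according to whether $t$ enlarges the value group $v(K_0^*)$.
This group is divisible, as $K_0$ is real closed.

\subsection{The case of a new value}

Assume that $v(t-\eta)\notin v(K_0^*)$ for some $\eta\in K_0$.
For every $\eta_1\in K_0$ we then have $v(t-\eta_1)=\min\{v(t-\eta),v(\eta-\eta_1)\}$, so $t-\eta\lesssim t-\eta_1$.
Take $\theta$ as in~\eqref{eq:center}, and let $z=|t-\theta|$.
It follows that $v(z)=v(t-\eta)$, and that $z\lesssim z_1$ for every offset $z_1$.
In particular $\Lambda_{z_1}\subseteq\Lambda_z$ for every offset $z_1$, and $O_0\subseteq\Lambda_z$ by induction.

Let $L:=K_0(z^q:q\in\Q)$, a field that contains $t$.
Its elements are quotients of finite sums $\sum_qa_qz^q$ with $a_q\in K_0$.
The nonzero terms of such a sum have distinct values.
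So $v(L^*)=v(K_0^*)+\Q\,v(z)$ is divisible, and Lemma~\ref{lem:hensel} applies.
Together with \ref{B} for $\hat g$, this proves \ref{B}.

Consider a nonzero term $az^q\in O$ with $a\in K_0$.
By \ref{B} for $\hat g$, it is a unit of $O_0$ times a monomial in offsets, and this monomial lies in $O$.
So $az^q\in\Lambda_z$ by Lemma~\ref{lem:monomial} and \ref{R2}.
Now take any element of $O\cap L$, and divide its numerator and denominator by the dominant term of the denominator.
All terms then lie in $O$, and the denominator has residue~$1$.
Hence $O\cap L\subseteq\Lambda_z$ by \ref{R2}.
By Lemma~\ref{lem:hensel} and \ref{R2} we get $O\subseteq\Lambda_z$, which proves \ref{C}.

Finally, let $\mu$ be as in~\eqref{eq:mu}.
We can write $\mu-\bar\mu=\pm\nu^2$ with $\nu\in\mm\subseteq\Lambda_z$.
So $\mu\in\Lambda_z^o$ by \ref{R2}, which proves \ref{A}.

\subsection{The immediate case}

Assume now that $v(t-\eta)\in v(K_0^*)$ for all $\eta\in K_0$.
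Polynomials in $K_0[t]$ factor into constants and terms
\begin{align}\label{eq:factors}
  t-\eta,\qquad (t-\eta)^2+\kappa^2\qquad(\eta,\kappa\in K_0),
\end{align}
all with values in $v(K_0^*)$.
So Lemma~\ref{lem:hensel} applies to $L=K_0(t)$.
It gives $v(K^*)=v(K_0^*)$, and \ref{B} follows by induction.

Given $\eta\in K_0$, there is $\kappa\in K_0$ with $(t-\eta)/\kappa\in1+\mm$, so that $t-\eta-\kappa\ll t-\eta$.
Thus~\eqref{eq:center} improves to:
\begin{align}\label{eq:center2}
  \text{for each }\eta\in K_0\text{ there is }\theta\in\Lip(\hat g)\text{ with } t-\theta\ll t-\eta .
\end{align}
There is now no smallest offset up to units, so \ref{C} will not directly imply \ref{A}.
We will instead describe $F(\hat g,\cdot)$ on a whole interval around $t$, and choose the offset afterwards.

\subsubsection*{Step 1: charts}
A \emph{chart} is a pair $\theta,\rho\in\Lip(\hat g)$ with $\rho>0$ and
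\[
  s:=(t-\theta)/\rho\in\mm .
\]
By \ref{R3} we have $s\in\Lambda_\rho\subseteq\Lambda_{|t-\theta|}$.
The chart \emph{avoids} a finite set $H\subseteq K_0$ if $\rho\ll t-\eta$ for all $\eta\in H$.
Such a chart always exists.
Indeed, use~\eqref{eq:center2} twice to get $t-\theta\ll t-\theta_1\ll t-\eta$ for all $\eta\in H$, and put $\rho=|\theta-\theta_1|$.

We claim that each element of $O$ lies in $\Nash(O_0\cup\{s\})$ for some chart.
By Lemma~\ref{lem:hensel}, it lies in $\Nash(X)$ for a finite set $X\subseteq O\cap K_0(t)$.
Factor the numerators and denominators of the elements of $X$ as in~\eqref{eq:factors}, and take a chart that avoids all the $\eta$ that occur.
Then $\rho\ll\theta-\eta$.
Substituting $t=\theta+\rho s$, each factor becomes an element of $K_0$ times $1+c_1s+c_2s^2$, with $c_1,c_2\in O_0$.
So $X\subseteq\Nash(O_0\cup\{s\})$, which proves the claim.
Statement \ref{C} now follows from \ref{C} for $\hat g$, \ref{R1} and \ref{R2}.

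\subsubsection*{Step 2: a formula on an interval}
Since $v(K^*)=v(K_0^*)$, Step~1 gives a chart in which $f=a\,\Phi(b,s)$.
Here $a\in K_0$, the tuple $b$ has entries in $O_0$, and $\Phi$ is a Nash function near $(\bar b,0)$.
Consider the set of $\tau\in K$ for which $a\,\Phi(b,(\tau-\theta)/\rho)$ is defined and equals $F(\hat g,\tau)$.
It is semialgebraic over $K_0$ and contains $t\notin K_0$.
So it contains an interval $(\eta_1,\eta_2)$ around $t$, and we may take $\eta_1,\eta_2\in K_0$ since $|t-\theta|<\rho$.

Pass to a chart $(\tilde\theta,\tilde\rho)$ that avoids $\{\theta,\eta_1,\eta_2\}$.
For $\sigma\in O$, the point $\tau=\tilde\theta+\tilde\rho\sigma$ lies in $(\eta_1,\eta_2)$.
Moreover $(\tau-\theta)/\rho=b_1+b_2\sigma$, with $b_1,b_2\in\mm\cap K_0$ independent of $\sigma$.
After appending $b_1,b_2$ to $b$ and renaming, we have a chart with
\begin{align}\label{eq:interval}
  F(\hat g,\theta+\rho\sigma)=a\,\Phi(b,\sigma)\qquad\text{for all }\sigma\in K,\ |\sigma|\le r,
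\end{align}
where $r>0$ is real. We decrease $r$ below when needed.

\subsubsection*{Step 3: bounding the coefficients}
Since $F$ is Lipschitz, the function
\[
  \phi(\sigma):=\bigl(F(\hat g,\theta+\rho\sigma)-F(\hat g,\theta)\bigr)/\rho
\]
maps $O$ to $O$.
Expand $\Phi=\sum_{j\ge0}\Phi_j\sigma^j$, where the $\Phi_j$ are Nash germs at $\bar b$.
By Noetherianity, there is $N$ such that $\Phi_1,\dots,\Phi_N$ generate the ideal $(\Phi_j:j\ge1)$.
In the ring of Nash germs at $(\bar b,0)$, the germ $\Phi-\Phi_0$ then lies in the ideal $(\Phi_1,\dots,\Phi_N,\sigma^M)$ for every $M$.
By Krull's intersection theorem,
\begin{align}\label{eq:krull}
  \Phi-\Phi_0=\sum_{j=1}^N\Phi_j\Psi_j
\end{align}
for some Nash germs $\Psi_j$ at $(\bar b,0)$.
With $c_j:=a\,\Phi_j(b)/\rho\in K_0$, equation~\eqref{eq:interval} gives
\[
  \phi(\sigma)=\sum_{j=1}^Nc_j\Psi_j(b,\sigma)\qquad(|\sigma|\le r).
\]
We claim that all $c_j$ lie in $O_0$.
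If not, let $c_i\notin O$ have the largest absolute value, and let $\lambda_j$ be the residue of $c_j/c_i$.
For small real $\sigma$ we have $\phi(\sigma)/c_i\in\mm$.
Hence the real germ $\sum_j\lambda_j\Psi_j(\bar b,\sigma)$ is zero.
On the other hand, compare the coefficients of $\sigma^i$ in~\eqref{eq:krull}, evaluate at $b$, divide by $\Phi_i(b)$ and take residues.
This shows that the coefficient of $\sigma^i$ in that germ is $1$, a contradiction.

Therefore $\phi(\sigma)=\Xi(e,\sigma)$, where the tuple $e=(b,c_1,\dots,c_N)$ has entries in $O_0$ and $\Xi$ is a Nash germ at $(\bar e,0)$.

\subsubsection*{Step 4: choosing the offset}
By \ref{C}, there is an offset $z_0$ such that all entries of $e$ lie in $\Lambda_{z_0}$.
Put $c:=\min(z_0,\rho)$.
By the choice of $Z_n$ and~\eqref{eq:center2}, there is $\theta_1\in\Lip(\hat g)$ with $z:=|t-\theta_1|\ll c$.
The element $s_1:=(\theta_1-\theta)/\rho$ lies in $\mm$, and in $\Lambda_\rho$ by \ref{R3}.
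The quotient~\eqref{eq:mu} for $\theta_1$ is
\[
  \mu=\pm\frac{\Xi(e,s)-\Xi(e,s_1)}{s-s_1}.
\]
The divided difference of a Nash germ is a Nash germ, and $s$, $s_1$ and the entries of $e$ all lie in $O\cap\Lambda_c$.
So $\mu\in\Lambda_c\subseteq\Lambda_z^o$ by \ref{R2} and \ref{R1}.
This proves \ref{A}, and completes the proof of Proposition~\ref{prop:key}. \qed

\subsection{The mean value theorem}

We can now state the result over the real numbers.

\begin{thm}\label{thm:meanvalue}
Let $F:\R^n\to\R$ be semialgebraic and Lipschitz, and let $\eps>0$.
Then $\R^n$ is a finite union of semialgebraic sets $W$ with the following property.
There are a linear form $\ell$ and finitely many semialgebraic functions $\phi_j,\psi_j,\alpha_j,\beta_j$ on $W$ such that, for all $x,a\in W$,
\begin{align}\label{eq:meanvalue}
  \eps^2\|x-a\|^2-\bigl(F(x)-F(a)-\ell(x-a)\bigr)^2=\sum_j\bigl(\alpha_j(a)\phi_j(x)+\beta_j(a)\psi_j(x)\bigr)^2 .
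\end{align}
\end{thm}
\begin{proof}
Call a semialgebraic set \emph{good} if it has this property.
If finitely many good sets do not cover $\R^n$, then the Boolean algebra of semialgebraic sets has an ultrafilter $\mathcal F$ containing no good set.
Let $\mathcal S(W)$ be the ring of semialgebraic functions on $W$, and let $K:=\varinjlim_{W\in\mathcal F}\mathcal S(W)$.
This is a real closed field containing $\R$.
If $g\in K^n$ is the tuple of classes of the coordinates, then the class of $F$ is $F(g)$; see \cite[Ch.~7]{BCR}.

By Proposition~\ref{prop:key}, there is a linear form $\ell$ with $F(g)-\ell(g)\in\Lambda_1^o$.
This gives an identity of the shape~\eqref{eq:meanvalue} in $K\otimes K$.
Tensor products commute with direct limits, so the identity already holds in $\mathcal S(W)\otimes\mathcal S(W)$ for some $W\in\mathcal F$.
Evaluating at $(x,a)\in W\times W$ shows that $W$ is good, a contradiction.
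\end{proof}

\begin{exmp}[A cusp]
Take $F(x)=x^{3/2}$ on $W=[0,r^2]$, with $r=2\eps/3$ and $\ell=0$.
In terms of $p=\sqrt x$ and $q=\sqrt a$, the left side of~\eqref{eq:meanvalue} is
\[
 (p-q)^2\,\Bigl[(r-p)\bigl(p+\tfrac q2\bigr)+(r-q)\bigl(q+\tfrac p2\bigr)\Bigr]\Bigl[\eps(p+q)+p^2+pq+q^2\Bigr].
\]
Each bracket is a sum of products of a nonnegative function of $x$ and a nonnegative function of $a$.
Expanding, and taking square roots of these functions, gives~\eqref{eq:meanvalue}.
\end{exmp}

\section{Constructing the relaxation}\label{s:main}

It remains to pass from functions to sets.
We do so on the dual side of~\eqref{eq:SDP}.

\subsection{Means are close to the set}

Let $\U$ be a finite family of spaces of semialgebraic functions on a semialgebraic set $W\subseteq\R^n$, each of dimension at most two.
We assume that it includes the spaces $\spn\{1,x_i\}$.
A \emph{pseudo-expectation} for $(W,\U)$ is a linear functional $E$ on $\mathcal S(W)$ that is nonnegative on $\Sigma(\U)$ and has $E(1)=1$.
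If $\spn\{1,h\}\in\U$, then $(Eh)^2\le E(h^2)$.
We define $\sigma\ge0$ by $\sigma^2:=\sum_i\bigl(E(x_i^2)-(Ex_i)^2\bigr)$, so that
\begin{align}\label{eq:biasvariance}
  E\|x-y\|^2=\|Ex-y\|^2+\sigma^2\qquad\text{for all }y\in\R^n.
\end{align}

\begin{prop}\label{prop:mean}
Let $V\subseteq\R^n$ be a nonempty semialgebraic set, not necessarily closed, and let $\eps>0$.
Then $V$ has a finite partition into semialgebraic sets $W$, each with a family $\U_W$ as above, such that every pseudo-expectation for $(W,\U_W)$ satisfies
\[
  \dist(Ex,V)\le\eps\,\sigma .
\]
\end{prop}
\begin{proof}
The property passes to semialgebraic subsets of $W$ by restricting $\U_W$, so a finite cover suffices.
Also, if the statement holds for finitely many sets, then it holds for their union.
We use induction on $n$, the case $n=0$ being trivial.

By Theorem~\ref{thm:cells} we may assume that $V$ is a band over $\hat V$ with walls $\theta_\pm$, or a graph, in which case we put $\theta_\pm=\theta$.
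Infinite walls are ignored in what follows.
After subdividing $\hat V$, we may assume that each wall satisfies an identity~\eqref{eq:meanvalue} on $\hat V$, with linear form $\ell_\pm$.
Let $L$ bound the norms of these forms.
Apply the induction hypothesis to $\hat V$ with accuracy $\eps/(1+L+\eps)$.

Let $\hat W$ be one of the resulting pieces, and let $W$ be the part of $V$ above it.
Let $\U_W$ consist of the spaces in $\U_{\hat W}$, the spaces $\spn\{\phi_j,\psi_j\}$ from the identities~\eqref{eq:meanvalue}, and
\[
 \spn\{1,x_n\},\qquad \spn\{1,\theta_\pm-\ell_\pm\},\qquad \spn\{\sqrt{x_n-\theta_-}\},\qquad \spn\{\sqrt{\theta_+-x_n}\}.
\]
Let $E$ be a pseudo-expectation for $(W,\U_W)$.
On functions of $\hat x$ it is a pseudo-expectation for $(\hat W,\U_{\hat W})$, whose standard deviation is at most $\sigma$.

Fix $a\in\hat V$, and let $h:=\theta_\pm(\hat x)-\theta_\pm(a)-\ell_\pm(\hat x-a)$.
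By~\eqref{eq:meanvalue} and~\eqref{eq:biasvariance},
\[
 (Eh)^2\le E(h^2)\le\eps^2E\|\hat x-a\|^2\le\eps^2\bigl(\|E\hat x-a\|+\sigma\bigr)^2 .
\]
Therefore
\[
  |E\theta_\pm-\theta_\pm(a)|\le\kappa:=(L+\eps)\|E\hat x-a\|+\eps\sigma .
\]
We also have $E\theta_-\le Ex_n\le E\theta_+$.
So $Ex_n$ is within $\kappa$ of the interval $[\theta_-(a),\theta_+(a)]$, which is the closure of the fiber of $V$ over $a$.
Hence
\[
  \dist(Ex,V)\le(1+L+\eps)\|E\hat x-a\|+\eps\sigma .
\]
Taking the infimum over $a\in\hat V$ and using the induction hypothesis gives $\dist(Ex,V)\le2\eps\sigma$.
Since $\eps$ was arbitrary, this finishes the proof.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
Let $V\subseteq\R^n$ be a nonempty closed semialgebraic set and let $\eps>0$.
Then $V$ has a second-order relaxation such that
\[
  (1-\eps)\,\delta(y)^2\le\gamma(y)\le\delta(y)^2\qquad\text{for all }y\in\R^n .
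\]
\end{thm}
\begin{proof}
Take the partition from Proposition~\ref{prop:mean}.
Fix $y$, and let $\gamma:=\delta(y)^2/(1+\eps^2)$, which is at least $(1-\eps)\delta(y)^2$.
We claim that on each piece $W$, the function $p:=\|x-y\|^2-\gamma$ lies in $\Sigma(\U_W)$.

Suppose not.
The cone $\Sigma(\U_W)$ is closed, convex and finite dimensional.
So there is a linear functional $E$ that is nonnegative on it and has $Ep<0$.
Then $\gamma E(1)>E\|x-y\|^2\ge0$, so we may normalize $E(1)=1$.
By Proposition~\ref{prop:mean}, the Cauchy--Schwarz inequality and~\eqref{eq:biasvariance},
\[
 \delta(y)^2\le\bigl(\|Ex-y\|+\eps\sigma\bigr)^2\le(1+\eps^2)\,E\|x-y\|^2<\delta(y)^2,
\]
a contradiction.

Extend the functions of each $\U_W$ by zero to $V$, and let $\U$ be the union of these families.
It does not depend on $y$, and adding the certificates on the pieces gives $p\in\Sigma(\U)$.
\end{proof}

\begin{rem}[Polynomial form]
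The graph of $u$ over $V$ is semialgebraic, so it is a coordinate projection of a real algebraic set.
Let $\mathcal W$ be the complex Zariski closure of that set.
The real points of $\mathcal W$ project onto $V$, and the identity $\|x-y\|^2-\gamma=Q\bullet uu^T$ holds in the coordinate ring of $\mathcal W$.
Thus Theorem~\ref{thm:main} provides $1$-SOS$(\mathcal W)$ certificates in the sense of \cite{CP}, and they can be computed from generic complex samples on the components of $\mathcal W$.
\end{rem}

\begin{rem}[Block size]
Blocks of size one are not enough if $V$ is infinite.
The nonnegative combinations of finitely many fixed squares on $V$ have only finitely many zero sets.
But a positive ratio requires $\|x-y\|^2\in\Sigma(\U)$ for every $y\in V$.
\end{rem}

\subsection{Recovering a point}

The dual programs, which minimize $E\|x-y\|^2$ on each piece, also yield a nearly optimal point of $V$.
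The least of their values is at most $\delta(y)^2$, because evaluation at a nearest point is feasible.

\begin{cor}
Let $V$ be closed, let $0<\eps<1/2$, and take the partition from Proposition~\ref{prop:mean}.
Put $y_0=y$ and $y_{j+1}=E_jx$, where $E_j$ is any pseudo-expectation on one of the pieces with $E_j\|x-y_j\|^2\le(1+\eps)^2\delta(y_j)^2$.
Then $y_j$ converges to a point $x^*\in V$, and
\[
  \|x^*-y_j\|\le\frac{1+\eps}{1-2\eps}\,(2\eps)^j\,\delta(y)\qquad\text{for all }j\ge0 .
\]
\end{cor}
\begin{proof}
By~\eqref{eq:biasvariance}, both $\|y_{j+1}-y_j\|$ and the standard deviation of $E_j$ are at most $(1+\eps)\delta(y_j)$.
So $\delta(y_{j+1})\le2\eps\,\delta(y_j)$, and it remains to sum a geometric series.
\end{proof}

\section{Examples}\label{s:examples}

We return to low rank approximation.
Theorem~\ref{thm:main} gives relaxations of ratio $1-\eps$ for every format and rank.
We now examine when the error can be removed, and what polynomial multipliers can achieve.

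\subsection{Rank one tensors}

The next statement is a consequence of Scheiderer's theorem that the cone of nonnegative quartic forms in four variables is not a projection of a spectrahedron \cite{Sshadows}.

\begin{prop}\label{prop:noexact}
The variety of tensors of rank at most one in $\R^{4\times4\times4\times4}$ has no exact relaxation.
\end{prop}
\begin{proof}
Here $\delta(T)^2=\|T\|^2-\|T\|_{\rm sp}^2$, where $\|\cdot\|_{\rm sp}$ is the spectral norm.
Suppose that $\U$ is exact, and add the space of constants to it.
Then
\[
  \{T:\|T\|_{\rm sp}\le1\}=\{T:\ \|X\|^2-2\langle T,X\rangle+1\in\Sigma(\U)\}
\]
is a projection of a spectrahedron.
By Banach's theorem \cite{Banach}, the spectral norm of a symmetric tensor is the maximum of $|f|$ on the unit sphere, where $f$ is the associated form.
Restrict to symmetric tensors and put $h(x)=\|x\|^4-f(x)$.
We find that the set of quartic forms with $0\le h\le2\|x\|^4$ is a projection of a spectrahedron.
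Then so is its conic hull \cite[Proposition~1.6]{Splane}, which is the cone of all nonnegative quartic forms.
This contradicts Scheiderer's theorem.
\end{proof}

\subsection{Multipliers must vanish}

Let $V_k\subseteq\R^{m\times n}$ be the set of matrices of rank at most $k$, where $1\le k<\min(m,n)$.
It is Zariski dense in its complex counterpart, so polynomial identities on the two are the same.
Let $\Sigma_d$ be the cone of functions on $V_k$ that are sums of squares of polynomials of degree at most $d$.

Let $w$ be a polynomial that is nonnegative and not identically zero on $V_k$.
The \emph{multiplier relaxation} $(w,d)$ maximizes $\gamma$ subject to
\[
  w(X)\bigl(\|X-T\|^2-\gamma\bigr)\in\Sigma_d .
\]
In the language of Definition~\ref{defn:relaxation}, it consists of the space $\{h/\sqrt w:\deg h\le d\}$ on the dense set where $w>0$.

\begin{thm}\label{thm:lower}
Let $k\ge2$. If the relaxation $(w,d)$ has a positive ratio, then $w$ vanishes on $V_{k-2}$, and $d\ge k$.
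\end{thm}
\begin{proof}
Let $\alpha>0$ be the ratio, and suppose that $w(X_0)>0$ for some $X_0\in V_{k-2}$.
By continuity we may take $X_0$ of rank exactly $k-2$.
After orthogonal changes of bases, $X_0=D\oplus0$ with $D$ positive diagonal of size $k-2$.
For $\tau>0$ and $\xi\in\R^3$, put
\[
  X_\tau(\xi):=D\oplus\tau\diag(\xi)\oplus0 .
\]
This matrix lies in $V_k$ when $\xi$ is in $Y:=\{\xi_1\xi_2\xi_3=0\}$.
Let $\mathbf 1=(1,1,1)$ and $T=X_\tau(\mathbf 1)$.
For small $\tau$ we have $\delta(T)=\tau$, so $\gamma(T)=\kappa_\tau\tau^2$ with $\kappa_\tau\in[\alpha,1]$.
Restrict the certificate and divide by $\tau^2$.
We see that
\[
  w(X_\tau(\xi))\bigl(\|\xi-\mathbf 1\|^2-\kappa_\tau\bigr)
\]
is, on $Y$, a sum of squares of polynomials of degree at most $d$.
These sums form a closed cone.
Letting $\tau\to0$ along a suitable sequence, we obtain
\[
  \|\xi-\mathbf 1\|^2-\kappa=\sum_jh_j(\xi)^2\quad\text{on }Y,\qquad\text{with }\kappa\ge\alpha .
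\]
The set $Y$ is a union of lines through the origin, and on each of them the $h_j$ must have degree at most one.
So their homogeneous parts of higher degree vanish on $Y$ and can be dropped.
The two sides then differ by a polynomial of degree at most two that is divisible by $\xi_1\xi_2\xi_3$.
So they agree on $\R^3$.
At $\xi=\mathbf 1$ we get $-\kappa\ge0$, a contradiction.

For the degree bound, note that $\gamma(T)=0$ for $T\in V_k$, so $w\,\|X-T\|^2\in\Sigma_d$ for all such $T$.
Dividing by $\|T\|^2$ and letting $T\to\infty$ in $V_k$ shows that $w=\sum_jh_j^2$ on $V_k$, for some polynomials $h_j$.
Each $h_j$ vanishes on $V_{k-2}$, and hence on all matrices with at most $k-2$ nonzero entries.
So it has no monomials of degree less than $k-1$.
Take $X\in V_k$ with $w(X)>0$.
Then $w(\lambda X)\|\lambda X\|^2$ is a nonzero polynomial in $\lambda$ that is divisible by $\lambda^{2k}$.
Its degree is at most $2d$, by the case $T=0$.
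\end{proof}

\subsection{The Eckart--Young theorem}

The degree bound of Theorem~\ref{thm:lower} is attained, and with ratio one.
Let $w_k(X)$ be the sum of the squares of the $(k-1)\times(k-1)$ minors of $X$.
Thus $w_1=1$ and $w_2=\|X\|^2$.

\begin{thm}\label{thm:EY}
For every $T\in\R^{m\times n}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$,
\[
  w_k(X)\Bigl(\|X-T\|^2-\sum_{i>k}\sigma_i^2\Bigr)\in\Sigma_k .
\]
Hence the relaxation $(w_k,k)$ is exact.
\end{thm}
\begin{proof}
The polynomial $w_k$ is invariant under transposition and under multiplication by orthogonal matrices.
So we may assume that $m\le n$ and that $T$ is diagonal.
Let $x_1,\dots,x_n\in\R^m$ be the columns of $X$.
Then $w_k=\sum_\omega\|\omega\|^2$, where $\omega\in\bigwedge^{k-1}\R^m$ ranges over the wedge products of $k-1$ columns.
It suffices to show that $\|\omega\|^2p\in\Sigma_k$ for each such $\omega$, where
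\[
  p:=\|X-T\|^2-\sum_{i>k}\sigma_i^2=\|X\|^2-2\sum_{i\le m}\sigma_iX_{ii}+\sum_{i\le k}\sigma_i^2 .
\]
This is clear if $\sigma_k=0$, so let $\sigma_k>0$.
The polynomial $p$ is an affine function of $(\sigma_{k+1},\dots,\sigma_m)\in[-\sigma_k,\sigma_k]^{m-k}$.
By convexity we may assume that $\sigma_i=\pm\sigma_k$ for $i>k$.
With $y_i:=x_i/\sigma_i$, we then have
\[
 p=\sigma_k^2\,q+\sum_{i\le m}(\sigma_i^2-\sigma_k^2)\|e_i-y_i\|^2+\sum_{i>m}\|x_i\|^2,
 \qquad q:=\sum_{i\le m}\|e_i-y_i\|^2-(m-k).
\]
It remains to treat $q$.
Let $\iota_a$ be the adjoint of the map $\eta\mapsto a\wedge\eta$.
We claim that on $V_k$, with sums over $i\le m$,
\begin{align}\label{eq:EY}
 \|\omega\|^2q=\sum_i\|\iota_{e_i-y_i}\omega\|^2
 +\Bigl\|\omega-\sum_i\iota_{e_i}(y_i\wedge\omega)\Bigr\|^2
 +\Bigl\|\sum_ie_i\wedge y_i\wedge\omega\Bigr\|^2 .
\end{align}
All the polynomials being squared have degree at most $k$, so this will prove the first assertion.

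We use the identity $\|a\|^2\|\eta\|^2=\|\iota_a\eta\|^2+\|a\wedge\eta\|^2$ twice.
First apply it with $a=e_i-y_i$ and $\eta=\omega$.
Since $\sum_i\|e_i\wedge\omega\|^2=(m-k+1)\|\omega\|^2$, we get
\[
 \|\omega\|^2q-\sum_i\|\iota_{e_i-y_i}\omega\|^2
 =\|\omega\|^2-2\Bigl\langle\omega,\sum_i\iota_{e_i}(y_i\wedge\omega)\Bigr\rangle+\sum_i\|y_i\wedge\omega\|^2 .
\]
The $k$-th exterior power of the column space of $X$ has dimension at most one.
So $y_i\wedge\omega=c_i\eta$ for some $c\in\R^m$ and $\eta\in\bigwedge^k\R^m$.
The last sum is then $\|c\|^2\|\eta\|^2=\|\iota_c\eta\|^2+\|c\wedge\eta\|^2$.
Hence the right side equals $\|\omega-\iota_c\eta\|^2+\|c\wedge\eta\|^2$, which is~\eqref{eq:EY}.

Finally, truncating the singular value decomposition of $T$ shows that $\delta(T)^2\le\sum_{i>k}\sigma_i^2\le\gamma(T)$.
So the relaxation is exact.
\end{proof}

We can now answer the question about~\eqref{eq:CP} with which we started.

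\begin{cor}\label{cor:CP}
For $k\le2$, the relaxation~\eqref{eq:CP} with $d=\lfloor k/2\rfloor+1$ is exact for all matrices.
For $k\ge3$ and any format $n_1\times\dots\times n_\ell$ with $\ell\ge2$ and $n_1,n_2>k$, it has no positive ratio for any value of $d$.
\end{cor}
\begin{proof}
For $k\le2$ it coincides with the relaxation $(w_k,k)$.

Let $k\ge3$, and identify a matrix $X$ with the tensor $X\otimes e_1\otimes\dots\otimes e_1$.
The orthogonal projection onto this subspace maps real tensors of border rank at most $k$ into $V_k$.
So a matrix $T$ is at the same distance from both varieties.
Also, a certificate on the tensor variety restricts to one on $V_k$.
A positive ratio for tensors would therefore give one for matrices.
But $\|X\|^{2d-2}$ does not vanish on $V_{k-2}$, which contradicts Theorem~\ref{thm:lower}.
\end{proof}

For matrices, the failure is thus repaired by changing the multiplier.
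In general, our construction uses roots and a partition into pieces, and we do not know whether these can be avoided.

\begin{ques}
Let $V$ be an irreducible real variety whose smooth points are dense, and let $\eps>0$.
Is there a multiplier relaxation $(w,d)$ on $V$ itself with ratio $1-\eps$?
\end{ques}

\end{document}
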